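# Fair Periodic Assignment with Several Periods Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ periodic tasks share one period, an algorithm of van Lieshout and van Rossum decides in $\mathcal O(n\log n)$ time whether a fair assignment needs an extra worker. We study how far this result extends to tasks with individual periods. The question remains polynomial for two distinct periods, but is PSPACE-complete for three periods written in binary. With arbitrarily many periods, it is polynomial for two workers and PSPACE-complete for five. For three or four workers, it is NP-hard under randomized reductions and lies in $\mathrm P^{\#\mathrm P}$. In all these cases, the number of workers needed without fairness is computable in polynomial time. Finally, under the Strong Exponential Time Hypothesis, writing out the timetable and running the single-period algorithm is essentially optimal, even for five workers.

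## 1 Introduction

A transport operator rarely runs all its services at the same frequency. One line may leave every twelve minutes and another every twenty, with the same staff serving both. Such a timetable is periodic, but its common period can be much longer than its description.

For tasks with a single period, van Lieshout and van Rossum [1] determined the cost of letting all workers rotate through all tasks. It is either zero or one extra worker, and a near-linear algorithm decides which. With several periods, their algorithm applies once every task has been copied over the common period. This can make the instance exponentially larger.

In this paper, we ask whether the copying can be avoided. We give thresholds in both the number of periods and the number of workers.

### 1.1 Problem Description

We write $[k]=\{0,\dots,k-1\}$ and multiply permutations from left to right.

An instance has $n$ tasks. Task $i$ has a period $T_i$, a start $a_i\in[T_i]$ and a duration $0<c_i<T_i$. These are integers, written in binary. The *occurrences* of the task are the open intervals $(a_i+rT_i,\ a_i+c_i+rT_i)$, $r\in\mathbb Z$. An *assignment* gives each occurrence to a worker so that no worker has overlapping occurrences. Let $\mathcal I(t)$ count the occurrences containing $t$. The *load* is $L=\max_t\mathcal I(t)$.

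Let $T$ be the least common multiple of the periods. The *expansion* is the instance with the single period $T$ whose tasks are the $N=\sum_iT/T_i$ occurrences starting in $[0,T)$. An assignment is *fair* if all workers follow one cycle through all tasks of the expansion.

An *idle interval* is a maximal interval of the circle $\mathbb R/T\mathbb Z$ on which $\mathcal I(t)<L$. It may be a single point. The graph $\mathcal H$ has the idle intervals as nodes. Each task of the expansion gives an edge from the idle interval containing its start to the one containing its end.

**Theorem 1** ([1, Theorems 3, 5, 11 and 12]). *The minimum number of workers is $L$, and a fair assignment needs at most $L+1$. A fair assignment with $L$ workers exists if and only if $\mathcal H$ is connected. Given the expansion, this can be decided in $\mathcal O(N\log N)$ time.*

**Definition 2.** The *Multi-Period Fair Periodic Assignment Problem* (MFPAP) is to decide whether an instance has a fair assignment with $L$ workers. Such an instance is called *positive*.

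For example, take the tasks $(0,2)$ and $(2,4)$ with period 4, and the tasks $(1,3)$ and $(3,7)$ with period 6. The load is two. One worker changes tasks at even times and the other at odd times, so they can never trade places and fairness needs a third worker. Replacing the last two tasks by $(1,4)$ and $(4,7)$ allows a trade at time 4 and makes the instance positive.

### 1.2 Background and Related Literature

The closest work is [1], together with that of Gachet and Meunier [2] on assignments that are balanced in the long run. Both papers assume one common period. Periodic assignment without fairness is studied by Korst et al. [3]. With unrestricted periods, computing $L$ is already NP-hard, since it includes the simultaneous congruences problem [4]. Our lower bounds concern cases where $L$ is easy to compute, so the difficulty comes from fairness alone.

Pinwheel scheduling was recently shown to be PSPACE-complete [5]. There the execution times must be chosen. Here they are fixed, and our PSPACE-hard instances of load five have only one five-worker assignment, up to renaming the workers.

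Our results on few workers use Barrington's theorem [6], its application to polynomial space by Cai and Furst [7], and the Chinese remainder circuits of Beame, Cook and Hoover [8]. The contrast between solvable and nonsolvable groups for exponentially long products is due to Hertrampf et al. [9].

Our three-period construction has two precedents. Lohrey [10] obtains PSPACE-hardness by combining two compressed words. Hieronymi, Nguyen and Pak [11] encode computations in Ostrowski numeration, the number system underlying Section 4.1. In our setting, the computation has to be carried out by reversible exchanges of workers, driven by three fixed frequencies. The two-period algorithm uses a Euclidean recursion of the kind known for interval exchanges [12, 13].

### 1.3 Main Contributions

Our first contribution is the following classification. In every row, $L$ is computable in polynomial time.

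| Restriction | Complexity of MFPAP | Theorem |
|---|---|---|
| At most two distinct periods | Polynomial | 20 |
| Three distinct periods | PSPACE-complete | 18 |
| $L\le2$ | Polynomial | 13 |
| $L\le3$, or $L\le4$ | $\mathrm{Mod}_3\mathrm P$-hard, and in $\mathrm P^{\#\mathrm P}$ | 8, 14 |
| $L=5$ | PSPACE-complete, even in unary | 11 |

Thus five is the smallest load giving PSPACE-completeness, unless $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$. The threshold arises because the symmetric group $S_L$ is solvable exactly when $L\le4$.

Second, we show that under the Strong Exponential Time Hypothesis the factor $N$ in Theorem 1 cannot be replaced by $N^{1-\varepsilon}$, even for load five. Third, both PSPACE-hardness results persist when fairness is relaxed to balance in the long run.

The three-period instances use many workers, and the five-worker instances use many periods. We do not prove hardness with both numbers bounded at once.

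## 2 The Worker Graph

We first replace $\mathcal H$ by a graph with only $L$ nodes. This reformulates the patching argument of [1] and the merge operation of [2].

Fix any assignment with $L$ workers. A worker is *free* at time $t$ if none of its occurrences contains $t$. Choose a permutation $\Pi$ of the workers such that $w$ at time $T-\frac12$ and $\Pi(w)$ at time $-\frac12$ perform the same task, or are both idle. The *worker graph* $\mathcal K$ joins each $w$ to $\Pi(w)$. It also joins any two workers who are free at a common time $t\in[T]$.

**Lemma 3.** *An instance is positive if and only if $\mathcal K$ is connected.*

*Proof.* Form a graph on the pairs $(t,w)$ with $t\in[T]$. Its *time edges* join $(t,w)$ to $(t+1,w)$ for $t<T-1$, and $(T-1,w)$ to $(0,\Pi(w))$. For each $t$, add a clique on the workers free at $t$. Contracting the path of each worker gives $\mathcal K$.

For an idle interval $J$, consider the nodes $(t,w)$ with $t\in J$ and $w$ free at $t$. They form a connected set, because consecutive cliques are joined by the time edge of an idle worker. Every time edge of an idle worker lies in such a set. The remaining time edges form internally disjoint paths, one for each task of the expansion, from the set containing its start to the set containing its end. Contracting the sets therefore gives a subdivision of $\mathcal H$, and Theorem 1 applies. ∎

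For algorithms we use a canonical assignment. At each half-integer time, place the active tasks in the first of $L$ *slots*, in order of index. Let $Z_t$ be the set of slots at time $t-\frac12$ that do not hold an occurrence containing $t$. Define $\pi_t\in S_L$ by sending each occurrence containing $t$ from its old slot to its new slot, and sending $Z_t$ to the remaining slots in increasing order.

Workers who follow these permutations form an assignment. Naming them by their slots at time $-\frac12$, we may take $\Pi=\pi_0\cdots\pi_{T-1}$. The workers free at $t$ are those in $Z_t$.

**Corollary 4.** *MFPAP belongs to PSPACE.*

*Proof.* Scan $[T]$ once to find $L$. Scan it again, storing the current product and the edges of $\mathcal K$. ∎

**Observation 5.** *The load is computable in polynomial time if either the load or the number of distinct periods is bounded by a constant.*

*Proof.* Integer programs with a fixed number of variables are solvable in polynomial time [14]. Whether $k$ given tasks are ever active together is such a program in $k+1$ variables, which settles the first case.

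With $k$ periods, split the residues modulo each period into $\mathcal O(n)$ intervals at the starts and ends. The intervals containing the residues of $t$ determine $\mathcal I(t+\frac12)$. Each of the $\mathcal O(n^k)$ combinations can be tested by an integer program in $k+1$ variables. ∎

## 3 Few Workers

In this section, the load is bounded and the number of periods is arbitrary.

### 3.1 Lower Bounds

**Definition 6.** A *program* over $S_L$ is a list of $K\ge2$ steps. Step $k\in[K]$ has a modulus $p_k\ge1$ and a table $g_k:[p_k]\to S_L$. We write $M$ for the least common multiple of the moduli, and
$$G(u)=g_0(u\bmod p_0)\cdots g_{K-1}(u\bmod p_{K-1})$$
for the permutation computed in *round* $u$.

**Lemma 7.** *A program can be converted in polynomial time into an instance with load $L$, periods $LKp_k$ and $N=LKM$. Its assignment with $L$ workers is unique up to renaming. It is positive if and only if $G(0)\cdots G(M-1)$ is an $L$-cycle.*

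*Proof.* For $k\in[K]$, $x\in[p_k]$ and $i\in[L]$, create the task
$$\big(L(xK+k)+i,\ \ L(xK+k+1)+g_k(x)(i)\big)$$
with period $LKp_k$. Its duration is between $1$ and $2L-1$. Exactly one occurrence starts and one ends at each integer, and exactly $L$ are active at every other time. Hence the worker who finishes at an integer must start again there, and no two workers are ever free together.

Say that the worker who starts at time $Lb+i$, with $i\in[L]$, has *position* $i$ in block $b$. From block $b=uK+k$ to block $b+1$, positions change by $g_k(u\bmod p_k)$. Name the workers by their positions in block 0. Then $\Pi=G(0)\cdots G(M-1)$, and Lemma 3 finishes the proof. ∎

Deciding whether the number of satisfying assignments of a 3-CNF formula is nonzero modulo 3 is complete for the class $\mathrm{Mod}_3\mathrm P$. This problem is NP-hard under randomized reductions [15].

**Theorem 8.** *MFPAP with load three is $\mathrm{Mod}_3\mathrm P$-hard.*

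*Proof.* Let $\varphi(y)$ be a 3-CNF formula with $m$ clauses, and let $c_k(y)\in\{0,1\}$ indicate that clause $k$ is violated. Introduce bits $z_1,\dots,z_m$ and put $f(y,z)=\sum_kz_kc_k(y)$. Summing first over $z$ gives
$$\sum_{y,z}(-1)^{f(y,z)}=2^m\,\#\varphi,$$
where $\#\varphi$ is the number of satisfying assignments.

Give each bit of $y$ and $z$ its own prime $p\equiv2\pmod3$, of polynomial size. In round $u$, set the bit to 1 exactly when $p$ divides $u$. Since $p-1\equiv1\pmod 3$, the Chinese remainder theorem shows that each pair $(y,z)$ occurs in a number of rounds congruent to 1 modulo 3.

Let $\tau\in S_3$ be a transposition and $\sigma$ a 3-cycle. The program applies $\tau^{z_kc_k(y)}$ for every $k$, then $\sigma$, and then the same transpositions again. Each modulus is a product of at most four of the primes. A round computes $\sigma^{(-1)^{f(y,z)}}$, so the product of all rounds is $\sigma^{2^m\#\varphi}$. This is a 3-cycle exactly when 3 does not divide $\#\varphi$. ∎

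For five workers we reduce from the PSPACE-complete problem of evaluating
$$\Phi=\exists y_1\forall y_2\cdots\exists y_{h-1}\forall y_h\ \varphi(y),$$
where $\varphi$ is in CNF. A *letter* is a 5-cycle or the identity of $S_5$. A circuit is *shallow* if it has fan-in at most two and depth logarithmic in the size of the formula. The next lemma is the standard commutator construction [6, 7, 9], in the form we need.

**Lemma 9.** *Fix a 5-cycle $\sigma$ and put $\ell=3h$. In polynomial time one can construct a shallow circuit mapping each $u\in[2^\ell]$ to a letter $C(u)$, such that $C(0)\cdots C(2^\ell-1)$ equals $\sigma$ if $\Phi$ is true and the identity otherwise.*

*Proof.* The value of $\Phi$ is that of a complete binary tree of NAND gates with leaves $\varphi(y)$. Some 5-cycle is a commutator of two 5-cycles [6]. By conjugation, for each 5-cycle $\gamma$ we can fix 5-cycles $\alpha,\beta$ with $\alpha\beta\alpha^{-1}\beta^{-1}=\gamma^{-1}$.

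For a node $v$ of height $j$, define a word $W(v,\gamma)$ of length $8^j$. At a leaf, it is $\gamma$ if the leaf is true and the identity otherwise. At a node with children $v_0,v_1$, it is
$$W(v_0,\alpha)\,W(v_1,\beta)\,W(v_0,\alpha^{-1})\,W(v_1,\beta^{-1})\,\gamma,$$
padded with identities. By induction, its product is $\gamma$ if $v$ is true and the identity otherwise.

Let $C(u)$ be letter $u$ of $W(\text{root},\sigma)$. A fixed finite automaton reading the octal digits of $u$ determines either a constant letter, or the 5-cycle used at a leaf. In the second case, the parities of the digits identify the leaf $y$. Both the automaton and $\varphi(y)$ can be evaluated by balanced trees of logarithmic depth. ∎

**Lemma 10.** *Let $C$ be a shallow circuit mapping $[2^\ell]$ to letters. In polynomial time one can construct a program over $S_5$ with moduli $\mathcal O(\ell)$ and $2^{\ell+1}\le M=\mathcal O(\ell2^\ell)$, such that $G(u)=C(u)$ for $u<2^\ell$ and $G(u)$ is the identity for $2^\ell\le u<M$.*

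*Proof.* Multiply the smallest primes until their product $M$ reaches $2^{\ell+1}$. There are at most $\ell+1$ of them, and the largest is $\mathcal O(\ell)$ by Chebyshev's estimate.

Take as input bits the statements "$u\equiv x\pmod p$" for these primes. A shallow circuit recovers $u\in[M]$ in binary, as follows. For each $p$, it looks up the number in $[M]$ congruent to $u$ modulo $p$ and to 0 modulo $M/p$. It adds these numbers by carry-save addition. It then subtracts $0,M,\dots,\ell M$ in parallel and selects the result in $[M]$. So for each 5-cycle $\gamma$, a shallow circuit tests whether $u<2^\ell$ and $C(u)=\gamma$.

Barrington's theorem [6] converts a circuit of depth $d$, in time polynomial in $4^d$, into at most $4^d$ instructions. Each selects an element of $S_5$ according to one input bit. Their product is $\gamma$ if the circuit accepts and the identity otherwise. Each instruction is thus a step with a prime modulus. Concatenate these lists for the 24 choices of $\gamma$. Finally, put an identity step of modulus 1 first, and add an identity step for each prime. ∎

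**Theorem 11.** *MFPAP with load five is PSPACE-complete, even if all numbers are written in unary.*

*Proof.* Lemmas 9, 10 and 7 give an instance that is positive exactly when $\Phi$ is true. Its periods are polynomially bounded. Membership is Corollary 4. ∎

The Strong Exponential Time Hypothesis (SETH) [16] states that there is no $\varepsilon>0$ such that, for every $k$, satisfiability of $k$-CNF formulas on $\ell$ variables is decidable in time $2^{(1-\varepsilon)\ell}\operatorname{poly}(\ell)$.

**Theorem 12.** *Assume SETH and let $\varepsilon>0$. No algorithm solves MFPAP with load five in time $N^{1-\varepsilon}$ times a polynomial in the input size.*

*Proof.* Let $\varphi$ be a $k$-CNF formula on $\ell$ variables. Apply Lemma 10 to $\sigma^{\varphi(u)}$ and to $\sigma^{-\varphi(u)}$. Join the two programs by an identity step of modulus 1, and apply Lemma 7. Then $\Pi$ is the identity and $N=2^\ell\operatorname{poly}(\ell)$.

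In every block $b$ of the joining step, move the starts and ends at times $5b+1,5b+2,5b+3$ to time $5b$. The periods and the load are unchanged, and the assignment remains feasible. The workers in positions $0,1,2,3$ are now free together.

The worker left out is $\sigma^{-1}(4)$ in rounds $u<2^\ell$ satisfying $\varphi$, and worker 4 in all other rounds. Rounds of the second kind exist because $M>2^\ell$. Hence $\mathcal K$ is connected exactly when $\varphi$ is satisfiable, and the supposed algorithm would contradict SETH. ∎

### 3.2 Algorithms

**Theorem 13.** *MFPAP with load at most two is solvable in polynomial time.*

*Proof.* Load one is trivial, so let $L=2$. Given intervals of residues $R_i$ modulo $T_i$ and $R_j$ modulo $T_j$, we can count the times $t\in[T]$ with residues in both. The count is $T/\operatorname{lcm}(T_i,T_j)$ times the number of pairs in $R_i\times R_j$ that agree modulo $\gcd(T_i,T_j)$. The latter is found in polynomial time, since the number of elements of an interval in a residue class is a step function of the class with at most three pieces.

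Such counts give $\sum_{t\in[T]}\big(1-\mathcal I(t)+\binom{\mathcal I(t)}2\big)$, which is the number of times at which both workers are free. If it is nonzero, the instance is positive.

Otherwise, the instance is positive exactly when an odd number of the $\pi_t$ are transpositions. If $\mathcal I(t)=2$, nothing starts or ends at $t$. If $t$ lies only in an occurrence of task $i$, then $\pi_t$ is a transposition exactly when the tasks $j<i$ have an odd total number of starts and ends at $t$. So it suffices to count, over all pairs $j<i$, the starts and ends of $j$ that lie inside occurrences of $i$. These are again counts of the form above. ∎

Let ModPH be the hierarchy obtained from P by repeatedly passing from an oracle $A$ to $\mathrm{NP}^A$ or $\mathrm{Mod}_p\mathrm P^A$, for primes $p$. We use the extension of Toda's theorem by Green et al. [17], which gives $\mathrm{ModPH}\subseteq\mathrm P^{\#\mathrm P}$.

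**Theorem 14.** *MFPAP with load at most four belongs to* ModPH, *and hence to $\mathrm P^{\#\mathrm P}$.*

*Proof.* We follow the usual argument for solvable groups [6, 9]. Let $G'$ be a normal subgroup of prime index $p$ in $G\le S_4$, and fix $\gamma\in G\setminus G'$. Suppose that $g_t\in G$ is computable from $t$ in polynomial time with a ModPH oracle. Write $g_t\in G'\gamma^{e_t}$ and $e(t)=\big(\sum_{s<t}e_s\big)\bmod p$. One further level of $\mathrm{Mod}_p\mathrm P$ queries computes $e(t)$, and hence
$$g'_t=\gamma^{e(t)}g_t\gamma^{-e(t+1)}\in G'.$$
Since $g_0\cdots g_{t-1}=g'_0\cdots g'_{t-1}\gamma^{e(t)}$, this reduces prefix products in $G$ to prefix products in $G'$.

Apply this along the series $S_4\rhd A_4\rhd\mathbb Z_2^2\rhd\mathbb Z_2\rhd1$. It follows that $\pi_0\cdots\pi_{t-1}$ is computable with a ModPH oracle. This gives $\Pi$. One NP query to that oracle for each pair of workers gives the other edges of $\mathcal K$. ∎

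## 4 Few Periods

We now bound the number of periods and let the load vary. We first encode $\Phi$ by two rotations of a circle. We then realize these rotations with three periods, and finish with the algorithm for two.

### 4.1 Rotation Programs

Distances in this subsection are measured on the circle $\mathbb R/\mathbb Z$.

**Definition 15.** A *rotation program* consists of a finite set $S$, a start state $x^*\in S$, two numbers $\xi_1,\xi_2$ and a list of instructions. An instruction $(e,t,f,g)$, with $e\in\{1,2\}$, applies the permutation $g$ of $S$ at each of the points $t+r\xi_e$, $r\in[f]$. These applications are its *firings*. An *$\varepsilon$-run* moves every firing by less than $\varepsilon$ and multiplies the permutations in order along $[0,1)$, with ties in any order.

Fix $A=64$, $D=A^3$ and $B=16D$. Let $\rho$ be the smaller root of $x^2-Bx+1$, so that $B-1<1/\rho<B$. For an integer $a\ge B$, put
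$$\xi=\frac1{a-\rho},\qquad w_j=\xi\rho^j,\qquad q_0=1,\quad q_1=a,\quad q_{j+1}=Bq_j-q_{j-1}.$$
A *mark of level $j$ with digit $\delta\in[D]$* is a point $r\xi+\delta w_j$ with $r\in[q_j]$. One instruction can therefore fire at all marks with a given level and digit. For a string $d=d_0\dots d_k$ over $[D]$, let $v(d)=\sum_jd_jw_j$. The next lemma shows that the marks near $v(d)$ reveal the digits of $d$.

**Lemma 16.**

1. *For $j\le k$, the point $v(d_0\dots d_j)$ is a mark of level $j$ with digit $d_j$, and $0\le v(d)-v(d_0\dots d_j)\le w_j/16$.*
2. *For $j\ge1$, marks of level $j$ with different pairs $(r,\delta)$ are at distance at least $w_j$.*
3. *Suppose that for every $j\le k$, a point $t$ is within $w_j/2$ of a mark of level $j$ with digit $d_j$. Then these marks are the points $v(d_0\dots d_j)$.*

*Proof.* Let $p_0=0$, $p_1=1$ and $p_{j+1}=Bp_j-p_{j-1}$. Induction gives
$$q_j\xi=p_j+w_j,\qquad p_jq_{j-1}-p_{j-1}q_j=1,\qquad q_j\ge(B-1)q_{j-1}.$$
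Thus $\sum_{i<j}d_iw_i\equiv r\xi\pmod1$, where $r=\sum_{i<j}d_iq_i<q_j$. The terms after $j$ sum to at most $(D-1)w_j/(B-2)\le w_j/16$. This proves (1).

The same identities give $q_jw_{j-1}-q_{j-1}w_j=1$, so $1/q_j\ge w_{j-1}-w_j\ge(B-2)w_j$. For $r\in[q_j]$, the points $r\xi=rp_j/q_j+rw_j/q_j$ exceed distinct multiples of $1/q_j$ by amounts in $[0,w_j)$. They are therefore at least $(B-3)w_j$ apart, which implies (2).

Statement (3) is clear at level 0, where $r=0$. Suppose it holds at level $j-1$. Then $t$ is within $w_{j-1}/2$ of $v(d_0\dots d_{j-1})\equiv r'\xi$, with $r'\in[q_j]$. If the mark of level $j$ is $r\xi+d_jw_j$, the distance from $r\xi$ to $r'\xi$ is at most $(B/2+D)w_j<(B-3)w_j$. Hence $r=r'$. ∎

One rotation tests individual digits. The second will test combinations of three digits, which is enough to check a computation.

**Lemma 17.** *From $\Phi$ one can compute in polynomial time a rotation program and $\varepsilon>0$ such that every $\varepsilon$-run fixes $x^*$ if $\Phi$ is false and moves $x^*$ if $\Phi$ is true. No firing is within $\varepsilon$ of 0, and some instruction moves every state. All real parameters lie in $\mathbb Q(\rho)$, and $\log(1/\varepsilon)$ is polynomially bounded.*

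*Proof.* **A local encoding.** Take the circuit $C$ of Lemma 9. Number its $s$ wires topologically, starting with the input bits from most to least significant. We record its computation in rows of length $s$. Each symbol holds one wire value and a five-bit register, and is thus an element of $[A]$.

The first row holds the input and is zero elsewhere. For each gate, add a row that copies the previous wire values, collects the gate's inputs in the register from left to right, and writes its output. A last row collects the five bits encoding $C(u)$.

Concatenate the rows into $z_1\dots z_m$, and put $z_j=0$ for all other $j$. After the first row, $z_j$ is a function of $j$, $z_{j-1}$ and $z_{j-s}$. Hence we can compute sets $R_j\subseteq[D]$ such that a string records a computation exactly when
$$z'_j:=z_j+Az_{j-1}+A^2z_{j-s}\in R_j\qquad(1\le j\le m).$$
Call these strings *valid*. In lexicographic order, they correspond to $u=0,\dots,2^\ell-1$. Moreover, $C(u)=\gamma(z_m)$ for a fixed map $\gamma$ from $[A]$ to letters.

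**The two rotations.** Put
$$\lambda=1+A\rho+A^2\rho^s,\qquad a_1=B^{m+1},\qquad a_2=\lceil\rho+\lambda(a_1-\rho)\rceil.$$
Let $\xi_e$, $w_{e,j}$, $q_{e,j}$, $v_e$ and the $e$-marks be defined from $a_e$. Set $\omega=w_{2,m}$, so that $\omega\le w_{e,j}$ for all $j\le m$.

For any string $z=0z_1\dots z_m$ over $[A]$, the string $z'=z'_0\dots z'_{m+s}$ satisfies $v_2(z')=\lambda\xi_2\sum_jz_j\rho^j$. We have $|\xi_1-\lambda\xi_2|\le\xi_1\xi_2\le\omega$ and $\sum_jz_j\rho^j\le1/16$. Thus $|v_1(z)-v_2(z')|\le\omega/16$. By Lemma 16(1), for $1\le j\le m$,
$$v_1(z)\text{ is within }w_{2,j}/8\text{ of a 2-mark of level }j\text{ with digit }z'_j.\tag{$*$}$$

**The instructions.** A *test* $(e,j,R)$ has a *window* of radius $w_{e,j}/4$ around each $e$-mark of level $j$ with digit in $R$. We use the $2m$ tests
$$(1,0,\{0\}),\qquad(1,j,[A])\ \ (1\le j<m),\qquad(2,j,R_j)\ \ (1\le j\le m).$$
Let $S=\mathbb Z_{2m+1}\times[5]$, and call the first coordinate the *counter*. Increase the counter at the beginning of each window and decrease it at the end. This takes two instructions per test and digit.

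For each $\delta\in[A]$, add an instruction firing at the 1-marks of level $m$ with digit $\delta$. It applies $\gamma(\delta)$ to the second coordinate if the counter equals $2m$, and does nothing otherwise. Call these firings *actions*.

Put $\varepsilon=\omega/100$. We start the run at $-\omega/16$; translating all firings moves this point to 0. By Lemma 16(2), every firing is at distance at least $\omega/16$ from it. It lies in a window of $(e,j,R)$ exactly when $0\in R$. Let $c^*$ be the number of such tests, and set $x^*=(c^*,0)$.

**Correctness.** Follow $x^*$ through an $\varepsilon$-run. The counter equals the number of open windows. The windows of one test remain disjoint after the perturbation, so an action takes effect exactly when every test has an open window.

Suppose that the action originally at $t$, with digit $\delta$, takes effect. Then $t$ is within $w_{e,j}/2$ of a window center of each test. The tests with $e=1$ and Lemma 16(3) give $t=v_1(z)$ for a string $z$ over $[A]$ with $z_0=0$ and $z_m=\delta$. The tests with $e=2$, together with $(*)$ and Lemma 16(2), give $z'_j\in R_j$ for $1\le j\le m$. So $z$ is valid.

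Conversely, let $z$ be valid. Exactly one action lies at $v_1(z)$, and its digit is $z_m$. By Lemma 16(1) and $(*)$, it is within $w_{e,j}/8$ of a window center of each test, so it takes effect.

The points $v_1(z)$ lie in $[0,\xi_1/16]$ and increase with the lexicographic order, with gaps larger than $2\varepsilon$. The run therefore applies $C(0),\dots,C(2^\ell-1)$ to the second coordinate and returns the counter to $c^*$. Lemma 9 completes the proof. ∎

### 4.2 Three Periods

It remains to turn a rotation program into tasks. We store the states in tasks of one very short period. Tasks of the other two periods reach these states through a single spare worker. Their exchanges are arranged to cancel unless a firing is due.

**Theorem 18.** *MFPAP with three distinct periods is PSPACE-complete.*

*Proof.* By Corollary 4, only hardness remains. Take the rotation program of Lemma 17. We use rational times with common period 1 and scale them to integers afterwards.

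**Rounding.** Split each instruction into instructions that apply transpositions. Add a new state $U$. For each $e\in\{1,2\}$ and $x\in S\setminus\{x^*\}$, add the *mixing instruction* $(e,0,1,(x\ U))$. Number all instructions $b=1,\dots,E$, keeping the factors of each original instruction consecutive and in order. Write instruction $b$ as $(e,t_b,f_b,(x_b\ y_b))$, where $e$ depends on $b$.

Put $\eta=2^{-2E-2}$. Let $F_1=2^k$ and $F_2=3^k$, with $k$ minimal such that $f_b/F_1<\min\{\varepsilon,\eta\}$ for all $b$. Call the multiples of $1/F_e$ the *$e$-ticks*. Choose an integer $u_e$ coprime to $F_e$ with $|u_e-F_e\xi_e|\le1$, and let $j_b=\lfloor F_et_b\rfloor$. Instruction $b$ is *due* at the ticks
$$(j_b+ru_e)/F_e\pmod 1,\qquad r\in[f_b].$$
Each firing has moved by less than $\varepsilon$. Ordered by tick and then by number, the original instructions thus form an $\varepsilon$-run. Only mixing instructions are due at tick 0.

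By the Chinese remainder theorem, choose $F_0$ of polynomial bit length with
$$F_0>8(E+1)F_1F_2,\qquad F_0u_e\equiv1\pmod{F_e}\quad(e=1,2).$$
The three periods are $1/F_0$, $1/F_1$ and $1/F_2$. The *phase* of a time $t$ is $F_0t\bmod1$.

**Events.** A *lane* is a periodic set of event times. There is a lane of period $1/F_0$ for each $x\in S$, for $U$, and for one further symbol $V$. There is also a lane $P_e$ of period $1/F_e$ for $e=1,2$. Put $Q=F_1F_2/\eta$.

Instruction $b$ has two intervals of phases, called *ports*:
$$\big[2^{2b-1}\eta,\ 2^{2b-1}\eta+f_b/F_e\big)\ \text{ for }x_b,\qquad\big[2^{2b}\eta,\ 2^{2b}\eta+f_b/F_e\big)\ \text{ for }y_b.$$
The ports are disjoint, shorter than $\eta$, and contained in $(0,\frac12)$. For each port for $x$, lane $x$ has an event $1/(2Q)$ in phase before each of the two endpoints. In addition, the lanes $U,V,V,U$ have events at the phases $\frac12+i/(5Q)$ for $i=1,2,3,4$, respectively. These four events form the *meeting*.

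Choose $\delta_b\in[8b/F_0,(8b+1)/F_0)$ so that $j_b/F_e+\delta_b$ has phase 0. After every $e$-tick $t$, lane $P_e$ has a *burst* of 18 events, called *probes*, at the times
$$t+\delta_b+\frac{i+y\eta}{F_0},\qquad i\in[6],\quad y\in\{2^{2b-1},\ 2^{2b-1}+1,\ 2^{2b}\}.$$
A burst thus repeats three phases six times. Distinct ticks are at least $1/(F_1F_2)$ apart, so the bursts are disjoint and ordered by tick and then by $b$. Probes have phases in $Q^{-1}\mathbb Z$, and no other event does. Hence all events are distinct, and no probe interrupts a meeting.

**Tasks.** Multiply all times by $20QF_0$, so that events become even integers. The tasks of a lane are the intervals between its consecutive events. In every lane except $V$, lengthen each task by one unit at its end. Each lane has at least two events per period, so every task is shorter than its period. There are $\mathcal O(E)$ tasks, and all numbers have polynomial bit length.

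The load is one more than the number of lanes. Consider the assignment with one worker per lane and one *spare*. At an event of a lane other than $V$, the spare takes over the lane, and its previous worker becomes the spare one unit later. One worker stays on $V$ forever. Two workers are free together only at the events of $V$.

We track the other workers by *positions* in $S\cup\{U,P_1,P_2,O\}$. Normally, a position is occupied by the worker on its lane, and $O$ by the spare. Between the two events of a port for $x$, we let the spare occupy $x$ and the worker on lane $x$ occupy $O$. We do the same for $U$ during a meeting. With this convention:

- A probe of $P_e$ swaps the occupants of $P_e$ and $x$ if its phase is in a port for $x$. Otherwise, it swaps the occupants of $P_e$ and $O$.
- No other event changes an occupant.
- At each meeting, the occupant of $U$ is free together with the worker on $V$.

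**The effect of a burst.** Consider burst $b$ after the tick $(j_b+ru_e)/F_e$, where $r\in[F_e]$. By the choice of $F_0$, its three phases are $r/F_e+y\eta$.

Ports start at even multiples of $\eta$ and are shorter than $\eta$. The middle phase differs from the other two by odd multiples of $\eta$, so it cannot lie in a port when either of them does. Suppose that the outer phases lie in the ports starting at $2^i\eta$ and $2^{i'}\eta$. Their offsets in these ports must agree, so $2^{i'}-2^i=2^{2b-1}$. This forces $i=2b-1$ and $i'=2b$, and then $r<f_b$.

So if $b$ is not due, at most one of the three phases lies in a port. One repetition then permutes at most three positions, and six repetitions give the identity. If $b$ is due, one repetition gives
$$(P_e\ x_b)(P_e\ O)(P_e\ y_b)=(P_e\ x_b\ O\ y_b),$$
whose sixth power is $(P_e\ O)(x_b\ y_b)$. The burst therefore performs the required transposition. A meeting separates consecutive repetitions, so in a due mixing burst all four workers involved meet the worker on $V$.

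**The worker graph.** Let $w^*$ be the initial occupant of $x^*$. Every position other than $x^*$ takes part in a due mixing burst after tick 0. When the first such burst begins, the position still has its initial occupant. Hence all workers other than $w^*$ lie in one component of $\mathcal K$.

The due mixing bursts do not move $w^*$. Afterwards, $w^*$ follows the $\varepsilon$-run and is in $S$ between bursts. Any other burst that probes $U$ is not due, and so moves only the occupants of $U$, $O$ and $P_e$. Thus $w^*$ never occupies $U$ during $[0,T)$, and is not free together with another worker in that time.

It follows that $\mathcal K$ is connected exactly when $\Pi(w^*)\ne w^*$, that is, when the run moves $x^*$. By Lemmas 3 and 17, the instance is positive exactly when $\Phi$ is true. ∎

This result needs binary encoding. With three periods written in unary, the expansion has polynomial size.

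### 4.3 Two Periods

**Lemma 19.** *Let $\psi$ map $[m]$ to a monoid, given by its constant values on $k$ intervals partitioning $[m]$. Let $h\in[m]$ be coprime to $m$. The ordered product $\prod_{r=0}^{m-1}\psi(rh\bmod m)$ is computable with a number of monoid and integer operations polynomial in $k$ and $\log m$.*

*Proof.* The case $m=1$ is trivial. If $h>m/2$, replace $h$ by $m-h$ and $\psi(x)$ by $\psi(-x\bmod m)$. This adds at most one interval.

For $x\in[h]$, let $\psi'(x)=\psi(x)\psi(x+h)\psi(x+2h)\cdots$, using all arguments below $m$. After these arguments, the sequence $rh\bmod m$ continues at $(x-m)\bmod h$. The required product is therefore $\prod_{r=0}^{h-1}\psi'(rh'\bmod h)$, where $h'=-m\bmod h$.

The number of arguments below a given interval boundary changes at most once as $x$ runs through $[h]$. So $\psi'$ is constant on at most one more interval than $\psi$, and each of its values is computable by repeated squaring. Each round at least halves the modulus and adds at most two intervals. ∎

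**Theorem 20.** *MFPAP with at most two distinct periods is solvable in polynomial time.*

*Proof.* Theorem 1 covers one period, so let the periods be $T_1<T_2$. Compute $L$ by Observation 5.

Consider the monoid of pairs $(\pi,\mathcal P)$, where $\pi\in S_L$ and $\mathcal P$ is a partition of the slots. Its product is
$$(\pi,\mathcal P)(\pi',\mathcal P')=\big(\pi\pi',\ \mathcal P\vee\pi^{-1}(\mathcal P')\big),$$
where $\vee$ denotes the finest common coarsening. If an occurrence starts or ends at $t$, let $\mu(t)$ consist of $\pi_t$ and the partition into $Z_t$ and singletons. Otherwise, let $\mu(t)$ be the identity. Workers free at a time of the second kind are also free at the nearest start or end on either side, and one of these lies in $[T]$. Hence $\mu(0)\cdots\mu(T-1)$ determines the components of $\mathcal K$.

Put $d=\gcd(T_1,T_2)$, $m=T_1/d$ and $h=(T_2/d)\bmod m$. Divide $[0,T)$ into $m$ frames of length $T_2$. Frame $r$ begins at a time congruent to $dx$ modulo $T_1$, where $x=rh\bmod m$. Its product is therefore a function $\psi(x)$.

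As $x$ varies, $\psi(x)$ can change only when a start or end of period $T_1$ meets a frame boundary, or a start or end of period $T_2$. Each such pair gives one critical value of $dx$ modulo $T_1$. So $\psi$ is constant on $\mathcal O(n^2)$ computable intervals.

Between consecutive starts or ends of period $T_2$, the sequence $\mu$ has period $T_1$, with $\mathcal O(n)$ nonidentity terms per period. Each value of $\psi$ is thus computable by repeated squaring, and Lemma 19 applies. ∎

## 5 Fair versus Balanced Assignments

With several periods, one might ask only that each task be shared equally, regardless of which occurrences a worker receives. Extending [2], call a possibly aperiodic assignment *balanced* if all workers perform the same long-run share of each of the $n$ tasks. Every fair assignment is balanced. This relaxation does not remove the hardness.

**Corollary 21.** *It is PSPACE-hard to distinguish positive instances from*

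1. *instances in which every five-worker assignment gives one worker at least half of some task in the long run, when the load is five;*
2. *instances in which every $L$-worker assignment has a worker who never performs some task, when there are three distinct periods.*

*In both settings, deciding whether a balanced assignment with $L$ workers exists is therefore PSPACE-hard.*

*Proof.* Suppose that $\Phi$ is false. In the instance of Theorem 11, the assignment is unique, and $G(0)\cdots G(u-1)$ is the identity for $2^\ell\le u\le M$. The first step has modulus 1, so its task in position 0 occurs once per round. Since $M\ge2^{\ell+1}$, worker 0 performs it in at least half of the rounds of every common period.

In the instance of Theorem 18, $\Pi$ fixes $w^*$. By periodicity, $w^*$ is never free together with another worker. So each closed gap between consecutive occurrences of $w^*$ is contained in $L-1$ other occurrences. In any assignment with $L$ workers, whoever finishes the first of the two occurrences must then start the second. Some worker therefore performs exactly the occurrences of $w^*$, and never a task of lane $V$. ∎
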